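# Limits of convex inference in high dimensions from a change of variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** How accurately can a convex M-estimator recover $P$ parameters from $N\approx\alpha P$ noisy Gaussian measurements? Using the replica method, Advani and Ganguli found mean field equations for the error, a lower bound valid for every convex loss and regularizer, and a pair that attains the bound for log-concave signal and noise. We give a short, self-contained proof of all three statements. It rests on one finite-dimensional inequality: the law of the estimator is dominated, up to a factor of order $\sqrt P$, by the law of its mean field counterpart. The inequality follows from a change of variables and the expansion of a determinant. Its constant does not depend on the loss or the regularizer, so neither needs to be smooth, finite or strongly convex.

## I. Introduction

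When the number of measurements is comparable to the number of unknowns, maximum likelihood and maximum a posteriori inference are generally no longer the best convex procedures. Advani and Ganguli [1], extending the unregularized theory of [2, 3], identified the loss and regularizer that should replace them, and the error that no convex procedure can beat. Their derivation assumes replica symmetry.

Rigorous treatments have taken three routes.

- Thrampoulidis, Abbasi and Hassibi [4] obtain the mean field equations from the convex Gaussian min-max theorem, which builds on Gordon [5] and Stojnic [6]. This theorem, like its recent matrix extension [7], compares optimal *values*. Locating the optimizer then requires compactness arguments and a gap in value.
- Celentano and Montanari [8] prove the lower bound, and study its attainment, for quadratic loss. They use approximate message passing, oracle perturbations and a bounded width condition on the regularizer. Tan, Yang and Rush [9] carry this approach to rotationally invariant designs.
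- Asgari, Montanari and Saeed [10] treat smooth losses with the Kac–Rice formula on a manifold, evaluating the determinant by random matrix theory.

Here we compare *optimizers* directly. As in [10], we use a first moment computation for a Gaussian system of stationarity equations. However, we never evaluate the determinant. We bound it by the Jacobian of a second system, whose integral is at most one because that system is injective. No min-max theorem, iterative algorithm or spectral limit is needed.

### A. Statistical inference framework

We observe $y=Xs^0+\epsilon$, where $X$ is an $N\times P$ matrix of i.i.d. $\mathcal N(0,1/P)$ entries and $N/P\to\alpha\in(0,\infty)$. The entries of $s^0$ and $\epsilon$ are i.i.d. copies of scalar variables $S$ and $U$, and $X,s^0,\epsilon$ are independent. We assume that $S$ and $U$ have finite variance and that $S$ is not constant. They need not have densities, and the noise may vanish.

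A convex procedure is a pair of proper, lower semicontinuous convex functions $\rho,\sigma:\mathbb R\to(-\infty,\infty]$. It returns

$$\hat s=\arg\min_s\Big[\sum_{\mu=1}^N\rho\big(y_\mu-(Xs)_\mu\big)+\sum_{i=1}^P\sigma(s_i)\Big],\qquad \hat\epsilon=y-X\hat s. \tag{1}$$

Ties are broken by least norm. Some rule is necessary, since for $\rho=\sigma=0$ even $s^0$ is a minimizer. All statements about $\hat s$ refer to the event that (1) attains a finite minimum.

We write $|\cdot|$ for the Euclidean norm, and put $\langle a,b\rangle=a\cdot b/P$ and $\|a\|^2=\langle a,a\rangle$ for vectors of any length. The error per component is $\|\hat s-s^0\|^2$. There are three questions: (a) what is this error for a given procedure, (b) how small can it be, and (c) which procedure makes it smallest?

## II. Results

### A. Scalar inference and the main theorem

Let $G,Z$ be standard Gaussians, with $S,U,G,Z$ independent. Put $S_v=S+\sqrt v\,G$ and $U_q=U+\sqrt q\,Z$, and let $E_{S_v},E_{U_q}$ be minus the logarithms of their densities. Differentiating the Gaussian kernel gives

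$$\mathbb E[Z\mid U_q]=\sqrt q\,E'_{U_q}(U_q). \tag{2}$$

Define the minimum mean squared error, the Fisher information and their composition by

$$m(v)=\mathbb E\,\mathrm{Var}(S\mid S_v),\qquad J(q)=\mathbb E\,E'_{U_q}(U_q)^2,\qquad \Phi(q)=m\Big(\frac1{\alpha J(q)}\Big).$$

These functions are continuous on $(0,\infty)$, and $m$ increases to $m(\infty)=\mathrm{Var}\,S$ [11]. Following the form of the threshold in [8], set

$$q^{\rm opt}=\sup\{q>0:\Phi(q)>q\},\qquad \sup\emptyset=0 .$$

If $q^{\rm opt}>0$, continuity shows that $q_s=q^{\rm opt}$ solves the optimality equations of [1],

$$q_d=\frac1{\alpha J(q_s)},\qquad q_s=m(q_d). \tag{3}$$

A lower bound by $q^{\rm opt}$ therefore includes the lower bound by their minimal solution.

The Moreau envelope is $\mathcal M_\lambda[f](x)=\inf_u\{f(u)+(u-x)^2/2\lambda\}$. For convex $f$ the minimizing $u$ is the proximal map $\mathcal P_\lambda[f](x)$, which is 1-Lipschitz. Put $\hat S=\mathcal P_{\lambda_\sigma}[\sigma](S_{q_d})$ and $\hat U=\mathcal P_{\lambda_\rho}[\rho](U_{q_s})$. The mean field equations of [1] are

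$$q_d=\frac{\mathbb E\,\mathcal M'_{\lambda_\rho}[\rho](U_{q_s})^2}{\alpha\big(\mathbb E\,\mathcal M''_{\lambda_\rho}[\rho](U_{q_s})\big)^2},\qquad q_s=\mathbb E(\hat S-S)^2,\qquad 1-\frac{\lambda_\rho}{\alpha\lambda_\sigma}=\mathbb E\,\hat U',\qquad \frac{\lambda_\rho}{\lambda_\sigma}=\mathbb E\,\hat S', \tag{4}$$

where $\hat U'$ and $\hat S'$ are the derivatives of the proximal maps. Call a convex function *flat* if it is affine on $\mathbb R$ or constant on its domain.

**Theorem.**

**(a)** *Suppose (4) has exactly one solution in $(0,\infty)^4$. Then the empirical laws of $(s^0_i,\hat s_i)$ and $(\epsilon_\mu,\hat\epsilon_\mu)$ converge in probability, in the Wasserstein distance $W_2$, to the laws of $(S,\hat S)$ and $(U,\hat U)$. In particular $\|\hat s-s^0\|^2\to q_s$. There is at most one solution if $\sigma$ is not flat, or if $\rho$ is not flat and $U$ is not constant.*

**(b)** *For every convex procedure, even one that varies with $P$, and every $Q<q^{\rm opt}$,*
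$$\Pr\big(\|\hat s-s^0\|^2<Q\big)\to0 .$$

**(c)** *Suppose $S$ and $U$ have log-concave laws and $q^{\rm opt}>0$, which is automatic if $U$ has a density. Then $q_s=q^{\rm opt}$ is the smallest positive solution of (3). At this solution the functions*

$$\rho^{\rm opt}=-\mathcal M_{q_s}[-E_{U_{q_s}}],\qquad \sigma^{\rm opt}=-\mathcal M_{q_d}[-E_{S_{q_d}}] \tag{5}$$

*are convex, (1) almost surely has a minimizer, and $\|\hat s-s^0\|^2\to q^{\rm opt}$ in probability.*

Besides elementary convexity and weak convergence, the proof uses four textbook facts.

- **Area formula** [12]. A locally Lipschitz map $F$ of $\mathbb R^n$ is differentiable almost everywhere. If it is injective on $A$, then $\int_A\varphi(F)\,|\det\nabla F|=\int_{F(A)}\varphi$ for $\varphi\ge0$.
- **Brouwer's theorem.** A continuous map of a closed ball into itself has a fixed point.
- **Gaussian concentration** [13]. An $L$-Lipschitz function of a standard Gaussian vector exceeds its median by $t$ with probability at most $e^{-t^2/2L^2}$.
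- **Prékopa's theorem** [14]. The convolution of a log-concave law with a Gaussian has a log-concave density.

### B. A mean field framework without replicas

#### 1. Two systems of equations

Take $s^0$ and $\epsilon$ to be initial segments of infinite i.i.d. sequences, and condition on these sequences. It suffices to prove the theorem for almost every realization.

We first smooth the procedure, replacing it by

$$\rho_P(u)=\mathcal M_\delta[\rho](u)+\tfrac\delta2u^2,\qquad \sigma_P(u)=\mathcal M_\delta[\sigma](u)+\tfrac\eta2u^2 .$$

As $\delta\downarrow0$, the envelopes increase to $\rho$ and $\sigma$, so the minimizer converges to that of (1) with the ridge term $\eta|s|^2/2$ added. As $\eta\downarrow0$, that minimizer converges to the least norm minimizer of (1). For each $P$ we can thus choose $\eta$ and then $\delta$, both below $1/P$, so that smoothing moves $\hat s$ or $\hat\epsilon$ by more than $1$ in Euclidean norm with probability at most $1/P$. It is therefore enough to study the smoothed estimator. For fixed $\rho,\sigma$, the same monotone convergence shows that the proximal maps of $\rho_P,\sigma_P$ converge pointwise to those of $\rho,\sigma$.

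The derivatives $\rho_P',\sigma_P'$ are increasing and bi-Lipschitz. For $x=(h,\psi)\in\mathbb R^P\times\mathbb R^N$ define

$$D(x)=\big(\sigma_P'(s^0+h),\ (\rho_P')^{-1}(\psi)-\epsilon\big),\qquad F_X(x)=D(x)+(-X^T\psi,\ Xh),$$

with scalar functions applied entrywise. The map $D$ is Lipschitz and strongly monotone: $(D(x_1)-D(x_2))\cdot(x_1-x_2)\ge\ell|x_1-x_2|^2$ for some $\ell>0$. The added term is skew-symmetric, so $F_X$ has the same properties. Hence $F_X$ is a bijection with $1/\ell$-Lipschitz inverse. Its zero is

$$x_X=\big(\hat s-s^0,\ \rho_P'(\hat\epsilon)\big).$$

For large $P$, the point $x_X$ lies almost surely in $O=\{h\ne0,\ \psi\ne0\}$. Indeed, $s^0$ is not a constant vector, so $\sigma_P'(s^0)\neq0$. If $h=0$, then $\psi$ is deterministic and $X^T\psi=\sigma_P'(s^0)$, a null event. If $\psi=0$, then $h$ is deterministic and nonzero and $Xh$ is prescribed, again a null event.

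The second system replaces $X$ by independent standard Gaussian vectors $g\in\mathbb R^P$ and $z\in\mathbb R^N$. For $x\in O$ define order parameters

$$\Theta(x)=(q,r,\gamma,\lambda)=\Big(\|h\|^2,\ \|\psi\|^2,\ \frac{\langle z,\psi\rangle}{\|h\|},\ \frac{\langle g,h\rangle}{\|\psi\|}\Big),$$

and set

$$V(x)=\big(\gamma h-\sqrt r\,g,\ \lambda\psi-\sqrt q\,z\big),\qquad F_{g,z}=D+V .$$

The equation $F_{g,z}=0$ is the stationarity condition of Gordon's auxiliary problem [4–6]. It is also studied in [15], under the assumption that its solution agrees with $x_X$.

Expanding, and substituting $\langle z,\psi\rangle=\gamma\|h\|$ and $\langle g,h\rangle=\lambda\|\psi\|$, gives

$$
\begin{aligned}
\langle V(x_1)-V(x_2),x_1-x_2\rangle={}&(\gamma_1+\gamma_2)\big(\|h_1\|\|h_2\|-\langle h_1,h_2\rangle\big)\\
&+(\lambda_1+\lambda_2)\big(\|\psi_1\|\|\psi_2\|-\langle\psi_1,\psi_2\rangle\big).
\end{aligned}\tag{6}
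$$

Call $x\in O$ *admissible* if $\gamma,\lambda\ge0$. By (6) and Cauchy–Schwarz, $F_{g,z}$ is strongly monotone, hence injective, on admissible points. We denote its admissible zero, when there is one, by $x_{g,z}$.

#### 2. Comparing the laws of the two solutions

**Proposition.** *For every open $A\subset O$,*

$$\Pr(x_X\in A)\le\sqrt{2\pi}\ \mathbb E\big[(|g|+|z|)\,\mathbf 1\{x_{g,z}\text{ exists and lies in }A\}\big]. \tag{7}$$

*Proof.* Fix $x\in O$ at which $D$ is differentiable, and put

$$\xi=\frac{z\cdot\psi}{|\psi|},\qquad \zeta=\frac{g\cdot h}{|h|},\qquad \omega=\sqrt{2\pi}\,(\xi+\zeta)\,\mathbf 1\{\xi,\zeta>0\}.$$

We claim that for every measurable $\varphi\ge0$,

$$\mathbb E\big[\varphi(F_X(x))\det\nabla F_X(x)\big]\le\mathbb E\big[\omega\,\varphi(F_{g,z}(x))\det\nabla F_{g,z}(x)\big]. \tag{8}$$

Use orthonormal bases whose first vectors are $h/|h|$ and $\psi/|\psi|$. For an $N\times P$ matrix $K$ write $\widetilde K=\begin{pmatrix}0&-K^T\\K&0\end{pmatrix}$. Split $X=K+W$, where $K$ consists of the first row and column. Then

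$$F_X(x)=D(x)+\widetilde Kx,\qquad \nabla F_X(x)=M+\widetilde W,\qquad\text{where } M=\nabla D(x)+\widetilde K .$$

For the second system take instead $K=(e_1g^T-ze_1^T)/\sqrt P$, which is also supported on the first row and column. With $M$ defined from $K$ as before, differentiation gives

$$F_{g,z}(x)=D(x)+\widetilde Kx,\qquad \nabla F_{g,z}(x)=M+\mathrm{diag}(0,\gamma,\dots,\gamma;\ 0,\lambda,\dots,\lambda).$$

Let $m_{jk}$ be the sum of the principal minors of $M$ obtained by deleting $j$ of the $h$-coordinates and $k$ of the $\psi$-coordinates, never the first of either. The symmetric part of $M$ is positive definite. Hence every real eigenvalue of a principal submatrix is positive, and $m_{jk}\ge0$. Since $\gamma\lambda=\xi\zeta/P$, for $\xi,\zeta>0$ we have

$$\det\nabla F_{g,z}(x)=\sum_{j,k}m_{jk}\gamma^j\lambda^k\ \ge\ \sum_k m_{kk}\Big(\frac{\xi\zeta}P\Big)^k. \tag{9}$$

Next expand $\det(M+\widetilde W)$ over permutations and average over $W$, as in the Godsil–Gutman identity [16]. A term survives only if its $W$-entries occur in pairs $-W_{\mu i}\cdot W_{\mu i}$, each pair forming a transposition. With the sign of the transposition, each pair contributes $1/P$, and the unpaired coordinates give a principal minor of $M$. Two sets of size $k$ can be paired in $k!$ ways, so

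$$\mathbb E_W\det(M+\widetilde W)=\sum_k m_{kk}\frac{k!}{P^k}. \tag{10}$$

The weight $\omega$ turns (9) into (10). The map $(\xi,\zeta)\mapsto(c,t)=(\zeta-\xi,\ \xi\zeta)$ is a bijection from $(0,\infty)^2$ to $\mathbb R\times(0,\infty)$ with Jacobian $\xi+\zeta$. Therefore

$$\omega\,\frac{e^{-(\xi^2+\zeta^2)/2}}{2\pi}\,d\xi\,d\zeta=\frac{e^{-c^2/2}}{\sqrt{2\pi}}\,dc\cdot e^{-t}\,dt .$$

In the second system $c/\sqrt P$ is the corner entry of $K$. So under the weight $\omega$, the matrix $K$ has exactly the same law as in the first system, and $t=\xi\zeta$ is an independent exponential variable with $\mathbb E\,t^k=k!$. This proves (8).

We now integrate over $x$. By monotone convergence it suffices to prove (7) for compact $A\subset O$. Let $\varphi$ be the uniform density on the ball of radius $\tau$ about $0$. Let $A_\tau$ be the closed $\tau/\ell$-neighborhood of $A$, which lies in $O$ for small $\tau$. If $x_X\in A$, then $F_X(A_\tau)$ contains that ball. The area formula and (8) give

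$$\Pr(x_X\in A)\le\mathbb E\int_{A_\tau}\varphi(F_X)\det\nabla F_X\,dx\le\mathbb E\int_{A_\tau}\omega\,\varphi(F_{g,z})\det\nabla F_{g,z}\,dx .$$

The weight $\omega$ is at most $\sqrt{2\pi}(|g|+|z|)$ and is supported on admissible points, where $F_{g,z}$ is injective. By the area formula again, the last integral is at most $\sqrt{2\pi}(|g|+|z|)$. It vanishes unless some admissible $x\in A_\tau$ has $|F_{g,z}(x)|\le\tau$. If such points exist for all $\tau>0$, compactness gives an admissible zero in $A$. Letting $\tau\downarrow0$ proves (7). ∎

Call a deterministic sequence of pairs $(g,z)$, indexed by $P$, *typical* if the empirical laws of $(s^0_i,g_i)$ and $(\epsilon_\mu,z_\mu)$ converge in $W_2$ to the laws of $(S,G)$ and $(U,Z)$.

**Corollary.** *Let $A_P\subset O$ be open. Suppose that along every typical sequence, $x_{g,z}\in A_P$ for only finitely many $P$. Then $\Pr(x_X\in A_P)\to0$.*

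*Proof.* Let $\Delta(g,z)$ be the sum of the two $W_2$ distances. By the law of large numbers and Fubini's theorem, $\Delta\to0$ in probability for almost every signal and noise sequence. Also $\Delta$ is $O(P^{-1/2})$-Lipschitz. Hence $\Delta_P=\mathrm{median}(\Delta)+P^{-1/4}$ tends to zero, and $\Pr(\Delta>\Delta_P)\le e^{-c\sqrt P}$ for some $c>0$.

For large $P$, no pair with $\Delta\le\Delta_P$ has $x_{g,z}\in A_P$. Otherwise such pairs would extend to a typical sequence violating the hypothesis. By Cauchy–Schwarz, the right side of (7) is then $O(\sqrt P\,e^{-c\sqrt P/2})$. ∎

The design matrix plays no further role. It remains to study $x_{g,z}$ along a fixed typical sequence.

#### 3. The mean field equations: proof of (a)

For $\vartheta=(q,r,\gamma,\lambda)\in(0,\infty)^4$, let $F_\vartheta$ be $F_{g,z}$ with its order parameters frozen at $\vartheta$. It is strongly monotone with modulus at least $\min(\gamma,\lambda)$. Its zero $x_\vartheta$ is given by

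$$h=\mathcal P_{1/\gamma}[\sigma_P]\big(s^0+\sqrt r\,g/\gamma\big)-s^0,\qquad \psi=\mathcal M'_\lambda[\rho_P]\big(\epsilon+\sqrt q\,z\big).$$

Define $H_\vartheta,\Psi_\vartheta$ by the same formulas, using $S,G,U,Z$ and $\sigma,\rho$. The proximal maps are 1-Lipschitz and converge pointwise. So at $x_\vartheta$ the empirical laws of $(s^0,g,h)$ and $(\epsilon,z,\psi)$ converge in $W_2$ to those of $(S,G,H_\vartheta)$ and $(U,Z,\Psi_\vartheta)$.

Put $\vartheta=(q_s,\ q_d/\lambda_\sigma^2,\ 1/\lambda_\sigma,\ \lambda_\rho)$. Gaussian integration by parts shows that (4) is equivalent to

$$q=\mathbb EH_\vartheta^2,\qquad r=\alpha\,\mathbb E\Psi_\vartheta^2,\qquad \gamma=\frac{\alpha\,\mathbb E[Z\Psi_\vartheta]}{\sqrt q},\qquad \lambda=\frac{\mathbb E[GH_\vartheta]}{\sqrt r}. \tag{11}$$

Thus $\vartheta$ solves the mean field equations exactly when $\Theta(x_\vartheta)\to\vartheta$.

*Convergence.* Let $\vartheta_*$ be the unique solution and $x_*=x_{\vartheta_*}$. Then $\|F_{g,z}(x_*)\|\to0$. Fix $a>0$ so small that, for large $P$, the map $\Theta$ sends the ball $\|x-x_*\|\le a$ into a fixed compact subset of $(0,\infty)^4$.

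Apply Brouwer's theorem to the projection of $x-F_{g,z}(x)$ onto this ball. It gives a point $\bar x$ with $F_{g,z}(\bar x)=-\nu(\bar x-x_*)$, where $\nu\ge0$, and $F_{g,z}(\bar x)=0$ if $\bar x$ is interior. Monotonicity gives

$$\nu\|\bar x-x_*\|^2\le-\langle F_{g,z}(x_*),\bar x-x_*\rangle,$$

so $\|F_{g,z}(\bar x)\|\le\|F_{g,z}(x_*)\|\to0$.

Suppose $\Theta(\bar x)\to\vartheta$ along a subsequence. Then $\|F_\vartheta(\bar x)\|\to0$, and hence $\|\bar x-x_\vartheta\|\to0$. It follows that $\vartheta$ solves (11), so $\vartheta=\vartheta_*$. Consequently $\|\bar x-x_*\|\to0$. For large $P$ the point $\bar x$ is interior, and therefore equals $x_{g,z}$.

At this point $(\rho_P')^{-1}(\psi)=\epsilon+\sqrt q\,z-\lambda\psi$. So the empirical laws of $(s^0,s^0+h)$ and $(\epsilon,(\rho_P')^{-1}(\psi))$ have the limits stated in (a). Now apply the Corollary to the set of $x\in O$ at which either law is more than a fixed distance from its limit.

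*Uniqueness.* We work with the scalar variables in $L^2$, a viewpoint also used in [17]. A solution of (11) satisfies

$$B:=\sqrt r\,G-\gamma H\in\partial\sigma(S+H),\qquad \Psi\in\partial\rho(U+T),\qquad T:=\sqrt q\,Z-\lambda\Psi .$$

Identity (6) holds for the inner products $\mathbb E[H_1H_2]$ and $\alpha\mathbb E[\Psi_1\Psi_2]$, with $V=-(B,T)$. For two solutions its left side is nonpositive, because subdifferentials are monotone. Hence $H_2=\theta H_1$ and $\Psi_2=\beta\Psi_1$ for some $\theta,\beta>0$. By (11), also $B_2=\beta B_1$ and $T_2=\theta T_1$.

For fixed $S=s$, each pair $(s+H_j,B_j)$ traces the whole graph of $\partial\sigma$ continuously as $G$ ranges over $\mathbb R$. So for almost every $s$ this graph is mapped onto itself by $(u,b)\mapsto(s+\theta(u-s),\beta b)$.

- If $\theta\ne1$, two different values of $s$ make the graph invariant under a nonzero horizontal translation. Then $\sigma$ is affine.
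- If $\theta=1$ and $\beta\neq1$, then $\sigma'$ vanishes wherever it exists. Then $\sigma$ is constant on its domain.

Thus if $\sigma$ is not flat, $\theta=\beta=1$, and the solutions coincide by (11). When $U$ is not constant, the same argument applies to $(U+T,\Psi)$ and $\rho$. ∎

### C. Inference with prior information

#### 1. A limit on every convex procedure: proof of (b)

The essential step is the Cauchy–Schwarz argument of [1]. To apply it without assuming that (4) has a solution, we first move a solution with small error to a prescribed error level.

By the definition of $q^{\rm opt}$, it suffices to treat $Q>0$ with $\Phi(Q)>Q$. By the Corollary, we need only exclude a typical sequence along which, for infinitely many $P$, the point $x_{g,z}$ exists and has $q<Q$. Its equations are

$$\sigma_P'(s^0+h)+\gamma h=\sqrt r\,g,\qquad (\rho_P')^{-1}(\psi)+\lambda\psi=\epsilon+\sqrt q\,z. \tag{12}$$

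Put $\theta=\sqrt{Q/q}>1$ and $\kappa=\gamma/(\theta\sqrt r)\ge0$. Call vectors $u,v$ *similarly ordered* if $(u_i-u_j)(v_i-v_j)\ge0$ for all $i,j$.

*The noise side.* By (12), $u=\psi/\sqrt r$ is similarly ordered with $\epsilon+\sqrt q\,z$. Let $\tilde\psi$ be a permutation of $u$ that is similarly ordered with $\epsilon+\sqrt Q\,z$. The rearrangement inequality gives

$$\langle\tilde\psi-u,\ \epsilon+\sqrt Q\,z\rangle\ \ge\ 0\ \ge\ \langle\tilde\psi-u,\ \epsilon+\sqrt q\,z\rangle .$$

Subtracting shows that $\langle z,\tilde\psi\rangle\ge\langle z,u\rangle$. Thus

$$\|\tilde\psi\|=1,\qquad \langle z,\tilde\psi\rangle\ge\kappa\sqrt Q. \tag{13}$$

*The signal side.* Define $\tilde h$ by $\sigma_P'(s^0+\tilde h)+\gamma\tilde h/\theta=\sqrt r\,g$. In each coordinate the left side increases with $\tilde h_i$. By (12), its values at $0$ and at $\theta h_i$ lie on opposite sides of $\sqrt r\,g_i$, possibly with equality. Hence $|\tilde h_i|\le\theta|h_i|$, and

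$$\|\tilde h\|^2\le Q. \tag{14}$$

Adding $\gamma s^0/\theta$ to the defining equation shows that $s^0+\tilde h$ is similarly ordered with $\kappa s^0+g$.

*The limit.* By (13) and (14), we can pass to a subsequence along which $\kappa$ converges and the empirical laws of $(\epsilon,z,\tilde\psi)$ and $(s^0,g,\tilde h)$ converge weakly. Call the limits $\kappa$, $(U,Z,\tilde\Psi)$ and $(S,G,\tilde H)$. Fatou's lemma gives $\alpha\mathbb E\tilde\Psi^2\le1$ and $\mathbb E\tilde H^2\le Q$. Uniform integrability of the $z_\mu^2$ gives $\langle z,\tilde\psi\rangle\to\alpha\mathbb E[Z\tilde\Psi]$.

Similar ordering passes to the supports of the limiting laws. A monotone subset of the plane has more than one point above only countably many abscissae. Since $U_Q$ and $\kappa S+G$ have no atoms, $\tilde\Psi$ is almost surely a function of $U_Q$, and $S+\tilde H$ is a function of $\kappa S+G$. By (13), (2) and Cauchy–Schwarz,

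$$\kappa\le\frac{\alpha\,\mathbb E[Z\tilde\Psi]}{\sqrt Q}=\alpha\,\mathbb E\big[E'_{U_Q}(U_Q)\,\tilde\Psi\big]\le\sqrt{\alpha J(Q)} .$$

No function of $\kappa S+G$ estimates $S$ better than the posterior mean, so

$$Q\ \ge\ \mathbb E\tilde H^2\ \ge\ m(1/\kappa^2)\ \ge\ \Phi(Q).$$

This contradicts the choice of $Q$. ∎

#### 2. The optimal procedure: proof of (c)

We use the known representation of a posterior mean as a proximal map [1, 2, 18]. Let $R$ be $S$ or $U$, let $R_v$ be its Gaussian perturbation of variance $v$, and let $E=E_{R_v}$. By Prékopa's theorem $E$ is convex. It is coercive because $e^{-E}$ is integrable. Hence

$$f(u):=-\mathcal M_v[-E](u)=\sup_w\big\{E(u+w)-w^2/2v\big\}$$

is convex and lower semicontinuous, and $f\ge E$ is coercive. The function

$$\phi(y)=\frac{y^2}2-vE(y)=v\log\mathbb E\,e^{(yR-R^2/2)/v}+\text{const}$$

is convex, with $\phi'(y)=\mathbb E[R\mid R_v=y]$. In terms of its Legendre transform, $vf(u)=\phi^*(u)-u^2/2$. Therefore

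$$\mathcal P_v[f](y)=\arg\min_u\{\phi^*(u)-uy\}=\phi'(y)=\mathbb E[R\mid R_v=y]. \tag{15}$$

*A minimizer exists.* If $\Pr(R\ge u)$ and $\Pr(R\le u)$ are both positive, then $\phi(y)-uy$ is bounded below, so $f(u)<\infty$. Almost every sample of $R$ has this property. With the choice (5), the objective (1) is thus almost surely finite at $s^0$. Being coercive and lower semicontinuous, it attains its minimum.

*The mean field equations hold.* Let $(q_s,q_d)$ be any positive solution of (3), and take $\vartheta=(q_s,1/q_d,1/q_d,q_s)$. By (15) and (2),

$$H_\vartheta=\mathbb E[S\mid S_{q_d}]-S,\qquad \Psi_\vartheta=E'_{U_{q_s}}(U_{q_s}).$$

Since $H_\vartheta$ is orthogonal to functions of $S_{q_d}$,

$$\sqrt{q_d}\,\mathbb E[GH_\vartheta]=\mathbb EH_\vartheta^2=m(q_d)=q_s .$$

By (2),

$$\frac{\alpha\,\mathbb E[Z\Psi_\vartheta]}{\sqrt{q_s}}=\alpha\,\mathbb E\Psi_\vartheta^2=\alpha J(q_s)=\frac1{q_d}.$$

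These are the four equations (11).

*The solution is unique.* The function $\sigma^{\rm opt}$ is coercive, so it is not affine. If it were constant on its domain, its proximal map would be the projection onto a proper subinterval of $\mathbb R$. But (15) is strictly increasing, since its derivative is $\mathrm{Var}(S\mid S_{q_d}=y)/q_d>0$. So $\sigma^{\rm opt}$ is not flat.

Part (a) now gives $\|\hat s-s^0\|^2\to q_s$, and part (b) forces $q_s\ge q^{\rm opt}$. Since $q^{\rm opt}$ is itself a solution, it is the smallest positive one, and it is attained.

*Positivity of $q^{\rm opt}$.* Suppose $U$ has a density, and let $p_q$ be the density of $U_q$. By (2), $\mathbb E\,|\mathbb E[Z\mid U_q]|=\sqrt q\,\|p_q'\|_{L^1}$. This tends to $0$ as $q\downarrow0$, as one sees by approximating the density of $U$ in $L^1$ by smooth compactly supported functions. Since $\mathbb E[Z\mid U_q]$ is bounded in $L^4$, it follows that $qJ(q)\to0$.

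The variable $S$ is log-concave and not constant, so it also has a density. The same argument gives $m(v)/v=1-\mathbb E\big(\mathbb E[G\mid S_v]^2\big)\to1$ as $v\downarrow0$. Thus $m(v)\ge c\min(v,1)$ for some $c>0$, and $\Phi(q)/q\to\infty$. ∎

#### 3. Training error, generalization error and Fisher information

By (a) and (15), the optimal procedure satisfies

$$\frac{|\hat\epsilon|^2}N\to\mathbb EU^2-\mathbb E\,\mathrm{Var}(U\mid U_{q^{\rm opt}}).$$

Its mean squared prediction error on a fresh input is $\mathbb EU^2+\|\hat s-s^0\|^2$, which tends to $\mathbb EU^2+q^{\rm opt}$. These are the training and generalization formulas of [1].

If $S$ has finite Fisher information $J_S$, the van Trees inequality [19] states that $m(v)\ge1/(v^{-1}+J_S)$. By (b), any positive limiting error $q$ of a convex procedure satisfies $q\ge\Phi(q)$. This gives the Cramér–Rao bound of [1],

$$q\ge\frac1{\alpha J(q)+J_S}.$$

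### D. Inference without prior information or without noise

If $\sigma=0$ and the minimizer is unique, its error does not depend on $s^0$. We may then apply (b) with a Gaussian signal of arbitrarily large variance, for which $m(v)\uparrow v$. So the error is asymptotically at least every $Q$ with $\alpha QJ(Q)<1$. For a log-concave noise density and a solution of $\alpha qJ(q)=1$, the pair $(\rho^{\rm opt},0)$ satisfies (11) with $\vartheta=(q,1/q,1/q,q)$. The argument above shows that $\rho^{\rm opt}$ is not flat, so this pair attains the error $q$.

If $U=0$, then $J(q)=1/q$, and $\rho^{\rm opt}$ is the hard constraint $y=Xs$. For $\alpha<1$, the van Trees inequality gives $\Phi(q)>q$ whenever $q<(1-\alpha)/J_S$. Hence $q^{\rm opt}\ge(1-\alpha)/J_S$. Perfect convex recovery from undersampled data therefore requires infinite signal Fisher information.

## III. Discussion

The mean field equations, the lower bound and the optimal procedure of [1] all follow from inequality (7). Its proof comes down to one identity: the $k!$ pairings in a Gaussian determinant equal the $k$-th moment of the exponential variable $\xi\zeta$. To our knowledge this comparison of solution laws is new, as is the passage from (12) to (13)–(14). The auxiliary system, the first moment strategy, the Cauchy–Schwarz step and the construction (5) come from the works credited above.

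The argument is short because (7) contains no constant that depends on $\rho$ or $\sigma$. The smoothing can therefore be removed at each fixed dimension, and no estimate has to survive the loss of strong convexity as $P\to\infty$. For the same reason, the lower bound needs neither a solution of the mean field equations nor a width condition.

The proof uses the Gaussian design in an essential way and, like [1], treats separable procedures. Our lower bound allows any convex loss and concerns the least norm minimizer. The bound of [8] is complementary: for quadratic loss and under its width condition, it covers every minimizer and also nonseparable symmetric regularizers.
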